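\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\U}{\mathbf{U}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\C}{\mathcal{C}}

\title{\textbf{Generalized full matching on a scalar score:\\
exact algorithms and a sharp threshold at $4/3$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A generalized full matching divides a sample into groups that each have a minimum number of units from every treatment condition and a minimum overall size. The standard algorithm comes within a factor of four of the smallest possible maximum within-group distance. We ask whether the optimum itself can be found when units are matched on a single score, such as a propensity score. The answer depends on the overall size constraint. If the treatment constraints imply it, an optimal matching of $n$ units in $k$ conditions can be found in $O(kn\log n)$ time. For a general minimum size $t$, one can be found in $2^{O(t)}n\log n$ time. If the number of conditions is part of the input, however, asking for one unit beyond the treatment constraints makes the problem NP-hard to approximate within any factor below $4/3$. This threshold is exact: we give a polynomial-time algorithm that attains the factor $4/3$ on a scalar score for all constraints.
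\end{abstract}

\section{Introduction}

\subsection{One score for many treatments}

\citet{Savje2021} introduced generalized full matching to extrapolate a voter mobilization experiment to the registered voters of Michigan. Their study has six conditions, five experimental arms and the voters outside the experiment, and almost seven million units. The matching problem is NP-hard for general distances, so they developed a fast algorithm whose maximum within-group distance is at most four times the optimum.

Studies of this kind have a special structure. Suppose a unit with covariates $X$ enters the experiment with probability $\sigma(X)$ and is then randomized to an arm with fixed probabilities. All six assignment probabilities are then functions of $\sigma(X)$, so this one number is a balancing score for all six conditions. The Michigan analysis matched on the covariates themselves because the form of the selection rule was unknown. An investigator who can model the selection may instead match on a line. Scalar scores also arise with ordered doses \citep{Joffe1999} and prognostic scores \citep{Hansen2008}.

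Matching on a line does not improve the guarantee of the existing algorithm. Place units of condition 1 at $-2$, $0$ and $2$. For each of conditions 2 and 3, place two units at $-1$ and one at $1$. These nine units form three groups of width one that each contain all conditions. With unfavorable tie-breaking, the unit at $0$ has a neighborhood that meets every other unit's neighborhood in the nearest neighbor digraph. If it is picked as a seed, the algorithm returns one group of width four.

We ask how much of this loss is necessary on a scalar score.

\subsection{Methodological contribution}

Generalized full matching has two kinds of constraints: each group must contain $c_x$ units of condition $x$ and $t$ units in total. The excess
\[
r=t-(c_1+\cdots+c_k)
\]
counts the places in a group that any condition may fill. It has no effect on the factor of four, but it turns out to govern the complexity of the problem on a line. We prove the following about the maximum within-group distance.

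\begin{enumerate}
\item If $r=0$, an optimal matching can be found in $O(kn\log n)$ time in the worst case, whatever the $c_x$ are. The matching has as many groups as any optimal matching (Theorem~\ref{thm:exact}).
\item For any $r$, an optimal matching can be found in $2^{O(t)}n\log n$ time, and in polynomial time if $k$ is fixed (Theorem~\ref{thm:fixed}).
\item If $k$ is part of the input, approximation within a factor below $4/3$ is NP-hard for every fixed $r\geq1$, even when all $c_x=1$ (Theorem~\ref{thm:hard}).
\item The factor $4/3$ can be attained in polynomial time for all constraints (Theorem~\ref{thm:approx}).
\end{enumerate}

When $r=0$ and all $c_x\geq1$, we also give an integral linear program that handles upper bounds on group composition, distances between conditions only, and the sum of the group widths (Theorem~\ref{thm:lp}). The main text describes the algorithms and the ideas behind them. Complete proofs follow the references.

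\section{Matching on a score}

\subsection{Background}

With two conditions and one required unit of each, full matching can be solved by network flows \citep{Rosenbaum1991,Hansen2006}. On a scalar score, \citet{Ruzankin2020} finds largest caliper matchings of two conditions by scanning the sorted sample. With only an overall size constraint, the problem is known as threshold blocking \citep{Higgins2016} or gather clustering \citep{Aggarwal2010}. \citet{Rosner2018} give constant-factor approximations for center-based clustering in general metrics with a lower bound for each type of unit.

The size-only problem is easy on a line because the groups can be taken to consist of consecutive units \citep[see, e.g.,][]{Akagi2015}. Treatment constraints destroy this property. Consider six units and require every condition in every group:
\begin{equation}\label{eq:example}
\begin{array}{l|cccccc}
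\text{unit}&1&2&3&4&5&6\\ \hline
\text{score}&0&9&9&11&11&20\\
\text{condition}&1&2&2&3&3&1
\end{array}
\end{equation}
The only admissible matching with consecutive groups is the whole sample, of width $20$. The interleaved groups $\{1,2,4\}$ and $\{3,5,6\}$ have width $11$.

\citet{Ghinita2007} meet the same interleaving in a one-dimensional anonymization problem. They show that groups can be taken to be consecutive within each type, which gives a dynamic program with one pointer per type. Here such a program would have up to $n^k$ states. We know of no earlier exact algorithm for our problem whose running time is polynomial in $k$, and of no hardness result on the line.

\subsection{The matching problem}

The units $\U=\{1,\dots,n\}$ are sorted by their scores, $s_1\leq\cdots\leq s_n$. The distance between $i$ and $j$ is $|s_i-s_j|$, and the \emph{width} of a set of units is its largest score minus its smallest. Unit $i$ has condition $W_i\in\{1,\dots,k\}$. Arithmetic operations and comparisons on scores take unit time.

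\begin{definition}
A set of units \emph{satisfies} $\C=(c_1,\dots,c_k,t)$ if it has at least $c_x$ units of each condition $x$ and at least $t$ units in all. An \emph{admissible matching} $\M$ is a partition of $\U$ into groups that satisfy $\C$. The largest width of its groups is $L^{Max}(\M)$. A matching is \emph{optimal} if it minimizes $L^{Max}$ among admissible matchings, and $\lambda^*$ denotes the minimum.
\end{definition}

We assume that $\U$ satisfies $\C$, since no admissible matching exists otherwise. Raising $t$ to $\max(1,\sum_xc_x)$ does not change the problem, so we take $t\geq1$ and $r\geq0$. We write $c=(c_1,\dots,c_k)$. Inequalities, maxima and minima of vectors are taken coordinate by coordinate.

\section{An exact algorithm for treatment constraints}

\subsection{Preliminaries}

All our algorithms first decide where the groups lie and then decide which units they contain.

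\begin{definition}
A list of sets of units $V_1,\dots,V_g$, called \emph{windows}, is \emph{supplied} if there are disjoint sets $K_j\subseteq V_j$ that each satisfy $\C$.
\end{definition}

If a supplied list covers the sample, we obtain an admissible matching by starting from the $K_j$ and adding each remaining unit to the group of some window that contains it. Whether a list is supplied is a bipartite matching problem, in which each window has $c_x$ places for condition $x$ and $r$ unrestricted places.

Fix a caliper $\lambda\geq0$. Let $E(i)$ be the last unit with score at most $s_i+\lambda$, and call $\{i,\dots,E(i)\}$ the \emph{window at $i$}. A group of width at most $\lambda$ lies in the window at its first unit. Thus an admissible matching with $g$ groups and $L^{Max}\leq\lambda$ exists if and only if the windows at some $i_1\leq\cdots\leq i_g$ are supplied and cover $\U$. Because $E$ is nondecreasing, they cover $\U$ exactly when
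\begin{equation}\label{eq:cover}
i_1=1,\qquad i_{j+1}\leq E(i_j)+1\ \text{ for } j<g,\qquad E(i_g)=n.
\end{equation}

Let $N(i)\in\mathbb{Z}^k$ count the units of each condition among $1,\dots,i$. Once the compositions are fixed, each window may take the leftmost units still available. This is the greedy rule for convex bipartite graphs \citep{Glover1967}, which we use in the following form.

\begin{lemma}\label{lem:greedy}
Let $i_1\leq\cdots\leq i_g$ and $a_1,\dots,a_g\in\mathbb{Z}_{\geq0}^k$. Set $p_0=0$ and
\begin{equation}\label{eq:pointer}
p_j=\max\{p_{j-1},N(i_j-1)\}+a_j .
\end{equation}
The windows at $i_1,\dots,i_g$ contain disjoint sets with compositions $a_1,\dots,a_g$ if and only if $p_j\leq N(E(i_j))$ for all $j$.
\end{lemma}

\subsection{The algorithm}

Suppose $r=0$, so that we may take $a_j=c$ for every window. The following steps decide whether the caliper $\lambda$ can be met.

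\begin{enumerate}
\item \emph{Backward sweep.} For $i=n,\dots,1$, compute a vector $f(i)$ and decide whether $i$ is \emph{viable}. If $E(i)=n$, set $f(i)=N(n)-c$. Otherwise, let $\pi(i)$ be the largest viable index in $\{i+1,\dots,E(i)+1\}$ and set
\[
f(i)=\min\{N(E(i)),\,f(\pi(i))\}-c.
\]
If no such index exists, leave $f(i)$ undefined. Index $i$ is viable when $f(i)$ is defined and $f(i)\geq N(i-1)$.

\item If index $1$ is not viable, report that the caliper cannot be met.

\item \emph{Forward sweep.} Set $p=0$. For $i=1,\dots,n$, as long as $i$ is viable and $p\leq f(i)$, open a window at $i$ and replace $p$ by $\max\{p,N(i-1)\}+c$. The new group receives the units of ranks $p_x-c_x+1,\dots,p_x$ within each condition $x$.

\item Add each remaining unit to the group of the last window opened at or before it.
\end{enumerate}

In example \eqref{eq:example} with $\lambda=11$, the viable indices are $1,2,3$, with $f(1)=(0,0,0)$ and $f(2)=f(3)=(1,1,1)$. The forward sweep opens windows at $1$ and $2$ and returns the two interleaved groups.

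\subsection{Properties}

The vector $f(i)$ says how far into each condition the earlier groups may reach if a window is to be opened at $i$. One might expect several incomparable answers, because one continuation could spare the first condition and another the second. The next lemma shows that a single continuation is best for all conditions at once.

Call $(i,p)$ \emph{completable} if some list $i=i_1\leq\cdots\leq i_g$ satisfies the last two requirements in \eqref{eq:cover}, and recursion \eqref{eq:pointer} with $p_0=p$ and $a_j=c$ gives $p_j\leq N(E(i_j))$ for all $j$.

\begin{lemma}\label{lem:viable}
The pair $(i,p)$ is completable if and only if $i$ is viable and $p\leq f(i)$.
\end{lemma}

The forward sweep therefore opens each window as early as it can without making the rest of the sample impossible to match. The use of a backward pass to rule out starting points follows the forbidden regions of \citet{Garey1981} in scheduling. A binary search over the pairwise distances then finds $\lambda^*$.

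\begin{theorem}\label{thm:exact}
If $r=0$, an optimal matching on a scalar score can be found in $O(kn\log n)$ time and $O(kn)$ memory. It has the largest number of groups among all optimal matchings.
\end{theorem}

\subsection{Extensions}

An investigator may want to cap the number of units per condition in a group, as in \citet{Hansen2004}. They may prefer the objective $L^{Max}_{tc}$, which counts only distances between units of different conditions. They may also care about all the groups and not only the widest. These problems remain tractable.

\begin{theorem}\label{thm:lp}
Suppose $r=0$ and all $c_x\geq1$. Let a number of groups $g$, upper bounds $u_x\geq c_x$, and calipers $\lambda_{xy}=\lambda_{yx}\in[0,\infty]$ be given. Consider the admissible matchings on a scalar score with $g$ groups, in which each group has at most $u_x$ units of condition $x$, and units of conditions $x$ and $y$ in the same group are at most $\lambda_{xy}$ apart. In time polynomial in the input size, one can find such a matching with the smallest sum of group widths, or determine that none exists.
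\end{theorem}

The proof shows that the groups can be numbered so that the labels are nondecreasing within each condition. Every requirement then becomes a bound on the difference between two labels. \citet{Durr2011} use systems of this type for scheduling problems.

Taking $\lambda_{xx}=\infty$ and $\lambda_{xy}=\lambda$ for $x\neq y$, and trying every $g$ and every pairwise distance $\lambda$, minimizes $L^{Max}_{tc}$ exactly under the assumptions of the theorem.

\section{The overall size constraint}

When $r>0$, a group can choose which conditions fill its unrestricted places. No single continuation is then best for all conditions, and the argument behind Lemma~\ref{lem:viable} fails.

\subsection{Fixed constraints}

A window whose units are covered by other windows can be dropped. We may therefore assume that no unit lies in more than two windows. At any point in a sweep, at most $2t$ of the units ahead have then been reserved, and it is enough to remember their conditions.

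\begin{theorem}\label{thm:fixed}
For any constraints, an optimal matching on a scalar score can be found in $2^{O(t)}n\log n$ time. The same algorithm runs in polynomial time when $k$ is fixed and $t$ is arbitrary.
\end{theorem}

If the constraints are held fixed as $n$ grows, as in the complexity analysis of \citet{Savje2021}, exact optimization thus has the same order of cost as sorting the scores.

\subsection{Hardness}

\begin{theorem}\label{thm:hard}
Fix $r\geq1$. For integer scores and constraints $(1,\dots,1,k+r)$, with $k$ part of the input, it is NP-hard to distinguish $\lambda^*\leq3$ from $\lambda^*\geq4$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has an approximation factor below $4/3$.
\end{theorem}

The reduction forces a chain of overlapping windows. Each condition can carry a spare unit along the chain, with every group taking a unit from one side and giving one up on the other. A few windows can shift by one third of their length, and the direction of the shift determines which conditions have a spare unit. Choosing the shifts so that all unrestricted places are filled encodes vertex cover.

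\subsection{An algorithm that attains the threshold}

Suppose we knew $\lambda^*$ and could locate each window of an optimal matching to within $\lambda^*/3$. We could then lengthen the windows by a third and finish with a bipartite matching. The algorithm tries to locate them one at a time, always guessing the rightmost position that can be supplied. If a guess overshoots by more than $\lambda^*/3$, we have gained enough ground to omit the next optimal window altogether. This breaks the chain of overlaps, and the algorithm can start afresh.

Fix a trial value $\lambda$, and put $\delta=\lambda/3$ and $S(y)=[y-\delta,y+3\delta]$. A list of intervals is \emph{supplied from} a set of units $T$ if the windows formed by the units of $T$ with scores in those intervals are supplied.

\begin{enumerate}
\item For each unit $a$, let $T_a=\{a,\dots,n\}$ and $F_a=[s_a,s_a+4\delta]$. From each score $y_1$ in the sample, build a \emph{run} for $a$. Given $y_1,\dots,y_j$, let $y_{j+1}$ be the largest score $y\leq y_j+3\delta$ such that
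\[
F_a,\ S(y_1),\dots,S(y_j),\ [y,y+3\delta]
\]
is supplied from $T_a$. Stop when there is no such score.

\item For $a\leq b$, call the block $\{a,\dots,b\}$ \emph{solved} if one of the following lists covers it and is supplied from it:
\begin{itemize}
\item $F_a$ alone;
\item $F_a$, the intervals $S(y_1),\dots,S(y_\ell)$ from an initial part of a run for $a$ (with $\ell\geq0$), at most one further interval $S(y')$ with $y'$ a score, and $G_b=[s_b-4\delta,s_b]$.
\end{itemize}

\item Search for a partition of $\U$ into solved blocks. If there is one, return the union of their matchings.
\end{enumerate}

Every interval in Step 2 has length $4\lambda/3$. We try the pairwise distances $\lambda$, including zero, in increasing order and stop at the first success.

\begin{theorem}\label{thm:approx}
For any constraints on a scalar score, the algorithm runs in time polynomial in $n$ and $k$, and it returns an admissible matching with $L^{Max}\leq\frac43\lambda^*$.
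\end{theorem}

\section{Concluding remarks}

On a scalar score, treatment constraints alone and a size constraint alone can each be handled exactly and quickly. Their combination is hard only when the number of conditions grows, and its approximation threshold is then exactly $4/3$. In the common design that asks for at least one unit of every condition, there is no computational reason to accept an approximation.

The results have limits. They concern distances on the score, so they do not protect against a poorly estimated score. For multivariate distances, the nearest neighbor algorithm of \citet{Savje2021} still applies and ours do not. The algorithm of Theorem~\ref{thm:approx} has a running time of high degree; it serves to locate the threshold and is not meant for large samples. We have not studied any of the algorithms by simulation. Finally, we do not treat the sum or weighted mean of pairwise distances used by \citet{Rosenbaum1991} and \citet{Hansen2004}. We leave open their complexity on a line with many conditions.

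\appendix
\renewcommand\thesection{S\arabic{section}}
\section*{Proofs}

\section{Exact algorithms}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Suppose the inequalities hold. Give window $j$ the units of ranks $p_{j,x}-a_{j,x}+1,\dots,p_{j,x}$ within condition $x$. These ranks exceed both $p_{j-1,x}$ and $N_x(i_j-1)$, and they are at most $N_x(E(i_j))$. The sets are therefore disjoint and lie in their windows.

Conversely, unrolling \eqref{eq:pointer} gives
\[
p_{j,x}=\max_{h\leq j}\,\{N_x(i_h-1)+a_{h,x}+\cdots+a_{j,x}\}.
\]
If the disjoint sets exist, those with indices $h,\dots,j$ lie in $\{i_h,\dots,E(i_j)\}$. Each term of the maximum is then at most $N_x(E(i_j))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:viable}]
We first show, by downward induction on $i$, that $f(i)\leq f(i')$ whenever $i\leq i'$ are viable. If $E(i')=n$, then $f(i')=N(n)-c\geq f(i)$. Otherwise $E(i)\leq E(i')<n$. Since $\pi(i')$ is the largest viable index not exceeding $E(i')+1$, we have $i<\pi(i)\leq\pi(i')$. The induction hypothesis gives $f(\pi(i))\leq f(\pi(i'))$, and hence $f(i)\leq f(i')$.

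We now prove the lemma, again by downward induction. Put $p_1=\max\{p,N(i-1)\}+c$. The condition in the lemma says that $f(i)$ is defined and $p_1\leq f(i)+c$. If $E(i)=n$, it reads $p_1\leq N(n)$. This is necessary, and it is sufficient because the list may consist of $i$ alone.

Let $E(i)<n$. If the condition holds, then $p_1\leq N(E(i))$ and $p_1\leq f(\pi(i))$. By induction $(\pi(i),p_1)$ is completable, and so is $(i,p)$.

Conversely, take a list that completes $(i,p)$. Removing repeated copies of $i$ does not raise any later pointer, so we may assume $i<i_2\leq E(i)+1$. Then $(i_2,p_1)$ is completable. By induction $i_2$ is viable and $p_1\leq f(i_2)$. Thus $\pi(i)$ exists, $i_2\leq\pi(i)$, and $p_1\leq f(\pi(i))$ by the first paragraph. Together with $p_1\leq N(E(i))$, this gives $p_1\leq f(i)+c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
When $r=0$, a set satisfies $\C$ exactly when it contains a subset with composition $c$. By Lemma~\ref{lem:greedy}, the caliper can be met exactly when $(1,0)$ is completable. By Lemma~\ref{lem:viable}, this means that $1$ is viable.

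In that case the forward sweep opens a window at $1$. After any opening at an index $i$, we have $p\leq f(i)+c\leq N(E(i))$, so the list is supplied. If $E(i)<n$, we also have $p\leq f(\pi(i))$, so another window is opened no later than at $\pi(i)\leq E(i)+1$. Each opening raises the sum of the coordinates of $p$ by at least one, so there are at most $n$ openings. The list thus satisfies \eqref{eq:cover}, and Step 4 places every remaining unit in a window that contains it.

Let $i_1^*\leq\cdots\leq i_{g^*}^*$ be any supplied list that covers $\U$, with pointers $p_j^*$. We claim that the sweep makes a $j$th opening, with $i_j\leq i_j^*$ and $p_j\leq p_j^*$, for each $j\leq g^*$. Suppose this holds for earlier $j$. The pair $(i_j^*,p_{j-1}^*)$ is completable, so $i_j^*$ is viable and $p_{j-1}\leq p_{j-1}^*\leq f(i_j^*)$. The sweep has not passed $i_j^*$ at its previous opening, so it opens again at some $i_j\leq i_j^*$. Recursion \eqref{eq:pointer} then gives $p_j\leq p_j^*$. The number of groups is therefore as large as possible.

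The sweeps take $O(kn)$ time and memory. The optimum $\lambda^*$ is an entry of the matrix $(s_j-s_{n+1-i})_{i,j}$, whose rows and columns are sorted. An entry of any given rank in such a matrix can be selected in $O(n)$ time without forming the matrix \citep{Frederickson1984}. A binary search over the $n^2$ ranks, treating negative entries as infeasible, uses $O(\log n)$ selections and sweeps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Merge all conditions with $c_x=0$ into one, so that $k\leq t+1$. A set satisfies $\C$ exactly when it contains a subset with a composition $a\geq c$ such that $\|a\|_1=t$.

Fix $\lambda$. We sweep $i=1,\dots,n$ with states $(o,e)$, where $o\in\mathbb{Z}_{\geq0}^k$ and $\|o\|_1\leq2t$, starting from $(0,0)$. At unit $i$, a state is updated as follows.
\begin{enumerate}
\item Optionally open a window. Choose a composition $a$ as above with $o+a\leq N(E(i))-N(i-1)$ and $\|o+a\|_1\leq2t$, and move to $(o+a,E(i))$.
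\item Discard the state if $e<i$. Otherwise lower coordinate $W_i$ of $o$ by one, unless it is zero.
\end{enumerate}
On arrival at $i$, we have $o=\max\{p-N(i-1),0\}$, where $p$ is the current pointer in \eqref{eq:pointer}, and $e$ is the end of the last window. The first step thus checks the inequality of Lemma~\ref{lem:greedy}, and the second checks that $i$ is covered. Every sequence of choices that survives the sweep gives a supplied list covering $\U$.

Conversely, suppose such a list exists, and take a shortest one. Its starting points are distinct. No unit lies in three of its windows, because the middle one would be contained in the union of the other two. Fill the windows by the rule in Lemma~\ref{lem:greedy}. That rule passes over a unit only if the unit precedes the start of an opened window, so $o$ counts exactly the reserved units among $i,\dots,n$. They are reserved by windows that contain $i$. Hence $\|o\|_1\leq2t$ both before and after an opening, and this sequence of choices survives.

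For each $o$ it is enough to keep the largest $e$, with a pointer to the preceding state. The sweep takes time
\[
O\!\left(kn\binom{2t+k}{k}\binom{r+k-1}{k-1}\right).
\]
This is $2^{O(t)}n$, and it is polynomial for fixed $k$ because $t\leq n$. The search over $\lambda$ is the same as in the previous proof.
\end{proof}

\section{The linear program}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Call a matching \emph{sorted} if its groups are labeled $1,\dots,g$ so that the labels are nondecreasing along the units of each condition.

\emph{Sorted matchings suffice.} Take any matching that meets the requirements. Let $[l_m,h_m]$ be the range of scores in group $m$, and let $[l_{xm},h_{xm}]$ be the range among its units of condition $x$. Then
\[
l_m\leq l_{xm}\leq h_{xm}\leq h_m,\qquad h_{xm}\leq l_{ym}+\lambda_{xy}.
\]
Termwise inequalities between two lists persist when each list is sorted. These inequalities therefore hold for the order statistics $l_{(j)},h_{(j)},l_{x(j)},h_{x(j)}$. It is enough to distribute the units of each condition $x$, in order, over the intervals $[l_{x(j)},h_{x(j)}]$ with between $c_x$ and $u_x$ units in each. The new groups then respect the calipers, and their total width is at most $\sum_j(h_{(j)}-l_{(j)})=\sum_m(h_m-l_m)$.

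Fix $x$, and start with its original intervals and assignment. Suppose two intervals $[l,h]$ and $[l',h']$, holding $a$ and $a'$ units, satisfy $l<l'\leq h'<h$. Replace them by $[l,h']$ and $[l',h]$. Of the $a+a'$ units, let $L$ lie below $l'$ and $R$ above $h'$, so that $L+R\leq a$. The first new interval can receive any number of units from $L$ to $a+a'-R$. Since $L\leq a$ and $a+a'-R\geq a'$, some such number lies between $a$ and $a'$. The remainder then also lies between $a$ and $a'$, so both counts stay in $[c_x,u_x]$.

Each replacement increases the sum over intervals of the product of their endpoints, by $(l'-l)(h-h')$. There are finitely many pairings of the endpoints, so the process stops, and the intervals are then $[l_{x(j)},h_{x(j)}]$. If two units are now assigned in reverse order, both lie in both of their intervals, and we may exchange them. Repeating this sorts the labels.

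\emph{Sorted matchings are described by differences.} Let $\gamma_i$ be the label of unit $i$. Write $\gamma_{x,1},\dots,\gamma_{x,n_x}$ for the labels within condition $x$, and set $\gamma_{x,0}=0$ and $\gamma_{x,n_x+1}=g+1$. Consider the system
\begin{align}
&1\leq\gamma_{x,1}\leq\cdots\leq\gamma_{x,n_x}\leq g,\label{eq:d1}\\
&\gamma_{x,b}-\gamma_{x,a}\leq1+\lfloor(b-a-1)/c_x\rfloor &&(0\leq a<b\leq n_x+1),\label{eq:d2}\\
&\gamma_{x,a+u_x}-\gamma_{x,a}\geq1 &&(1\leq a\leq n_x-u_x),\label{eq:d3}\\
&\gamma_j-\gamma_i\geq1 &&(s_j-s_i>\lambda_{W_iW_j}).\label{eq:d4}
\end{align}
Assume integer labels that satisfy \eqref{eq:d1}. The lower bounds imply \eqref{eq:d2}, because all labels strictly between $\gamma_{x,a}$ and $\gamma_{x,b}$ occur strictly between positions $a$ and $b$. Conversely, given a label $v$, let $a$ be the last position with a smaller label and $b$ the first with a larger one. Then \eqref{eq:d2} gives $b-a-1\geq c_x$. The inequalities \eqref{eq:d3} are exactly the upper bounds.

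The inequalities \eqref{eq:d4} enforce the calipers. They are also necessary. If $\gamma_j\leq\gamma_i$, the group of $j$ contains a unit of condition $W_i$ with score at most $s_i$, because the matching is sorted and $c_{W_i}\geq1$. Hence $s_j-s_i\leq\lambda_{W_iW_j}$.

\emph{The objective is linear.} In a sorted matching, both the smallest and the largest score of a group are nondecreasing in its label. For consecutive distinct scores $v<v'$, the number of groups that span $[v,v']$ is therefore
\[
\max_{s_i\leq v}\gamma_i-\min_{s_i\geq v'}\gamma_i+1.
\]
Introduce variables $A_v,B_v\in[1,g]$, with $A_v\geq\gamma_i$ when $s_i\leq v$ and $B_v\leq\gamma_i$ when $s_i\geq v'$. Minimizing $\sum_v(v'-v)(A_v-B_v+1)$ then minimizes the total width.

Every constraint bounds a variable, or a difference of two variables, by an integer. The constraint matrix is thus totally unimodular. If the linear program is feasible, it has an integral optimal vertex, which can be found in polynomial time \citep{Schrijver1986}.
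\end{proof}

\section{Hardness}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from vertex cover \citep{Karp1972}. The input is a graph with $\nu$ vertices and edges $e_1,\dots,e_m$, and an integer $1\leq q<\nu$. The question is whether some set of at most $q$ vertices meets every edge.

\emph{Segments.} Starting at zero, lay the following closed intervals end to end:
\begin{itemize}
\item block $0$, with $\nu-q$ \emph{demand} segments of length three;
\item for each vertex, a \emph{spacer} of length three, a \emph{switch} of length two, and another spacer of length three;
\item blocks $1,\dots,m$ of demand segments of length three, where block $m$ has one segment and the others have $q$ each.
\end{itemize}
Number the segments $1,\dots,g$, and let $Z$ be the right end of the last. A common endpoint of two segments is a \emph{junction}. A switch $[a,a+2]$ has the \emph{flanks} $a-1$ and $a+3$.

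A segment of length three has itself as its only \emph{legal window}. A switch has two legal windows, the \emph{left} one $[a-1,a+2]$ and the \emph{right} one $[a,a+3]$. An interval of length three with integer endpoints is legal exactly when it contains a segment. In each segment, choose an interior integer that is not a flank, and call it the \emph{private point}. It lies in no legal window of any other segment.

\emph{Conditions.} There are three kinds of treatment conditions.
\begin{itemize}
\item For each integer $z\in[0,Z]$ such that $[z,z+3]$ is not legal, a \emph{guard} condition has one unit for each segment, placed at an endpoint of that segment outside $[z,z+3]$. There is at least one guard, namely for $z=Z$.
\item The \emph{filler} condition has $r$ units at the private point of each demand segment and $r+1$ units at every other private point.
\item A \emph{right wire} from switch $j$ to segment $h>j$ has one unit at the left flank of $j$, one at each of the $h-j$ junctions between $j$ and $h$, and one at the private point of each segment $i$ with $i<j$ or $i\geq h$. A \emph{left wire} is the mirror image.
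\end{itemize}
Each switch has one left wire, to segment $1$. For a vertex $v$, define
\[
A_{v,d}=m-d+\mathbf{1}\{v\in e_d\}\quad(1\leq d\leq m),\qquad A_{v,m+1}=0.
\]
This sequence is nonincreasing in $d$. The switch of $v$ has $A_{v,d}-A_{v,d+1}$ right wires to the last segment of block $d$, so exactly $A_{v,d}$ of its right wires reach block $d$. Let $k$ be the total number of conditions, and set $\C=(1,\dots,1,k+r)$. The construction has polynomial size, and the whole sample satisfies $\C$.

\emph{A vertex cover gives $\lambda^*\leq3$.} Enlarge the cover to a set $Q$ of exactly $q$ vertices. Form one group per segment. Use the left window for switches in $Q$ and the right window for the others. Give each group its own guard units and all units at its private point.

A right wire from $j$ to $h$ can always be distributed with at least one unit per group. Give each junction unit to the segment on its left, and give the flank unit to the spacer containing it. If switch $j$ is left, the wire can instead deliver a second unit to any chosen segment $i$ with $j<i\leq h$. To do so, let $j$ take the flank unit, let $j+1,\dots,i$ take their left junctions, and let $i,\dots,h-1$ take their right junctions. The mirror statements hold for left wires.

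Every group now has all conditions. Groups of spacers and switches have at least $k+r$ units, and a demand group reaches that size with one delivery. The $\nu-q$ switches outside $Q$ serve block $0$ through their left wires. For $d\geq1$, blocks $d,\dots,m$ contain $q(m-d)+1$ demand segments. The number of right wires from $Q$ that reach block $d$ is
\[
\sum_{v\in Q}A_{v,d}=q(m-d)+|Q\cap e_d|\geq q(m-d)+1.
\]
Going through these demand segments from right to left, we can therefore give each an unused wire that reaches it. The resulting matching is admissible, and every group lies in a legal window.

\emph{If $\lambda^*\leq3$, there is a vertex cover.} Take an admissible matching with widths at most three. A group with smallest score $z$ lies in $[z,z+3]$. This window is legal, since the group would otherwise miss a guard. Every group thus belongs to a segment. Every segment has a group, because its fillers lie in no other segment's windows. A guard has only $g$ units, so there is exactly one group per segment, with exactly one unit of each guard. A demand group has only $r$ fillers, so it must contain a second unit of some wire.

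Consider a right wire from $j$ to $h$. A demand segment outside $j+1,\dots,h$ contains only its private unit of that wire. Apart from the flank unit, the groups $j,\dots,g$ can reach only
\[
(h-j)+(g-h+1)=g-j+1
\]
units of the wire, and each of these groups needs one. Among them, only group $j$ can reach the flank unit, and only if it uses its left window. The wire therefore gives a second unit to at most one demand group. That group must be among $j+1,\dots,h$, and switch $j$ must be left. The mirror statement holds for left wires.

Let $Q$ be the set of vertices whose switches are left. Block $0$ can be served only by left wires from vertices outside $Q$, so $|Q|\leq q$. For $d\geq1$, blocks $d,\dots,m$ can be served only by right wires from $Q$ that reach block $d$. Hence
\[
|Q|(m-d)+|Q\cap e_d|\geq q(m-d)+1,
\]
which gives $|Q\cap e_d|\geq1$. Thus $Q$ is a vertex cover.

All scores are integers, so $\lambda^*\geq4$ when no cover of size at most $q$ exists.
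\end{proof}

\section{The approximation algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
A supplied list has at most $n$ windows, so a run has at most $n$ terms. For each trial value there are $O(n^2)$ runs, $O(n^2)$ blocks, and $O(n^3)$ lists per block. Each check is a bipartite matching problem, and Step 3 is a path search. The running time is therefore polynomial. Any output is admissible and has widths at most $4\lambda/3$. It remains to show that the algorithm succeeds for $\lambda=\lambda^*$.

For each group of an optimal matching, take the interval of length $3\delta$ that starts at its smallest score. Drop intervals until no more can be dropped without uncovering a unit. Denote the remaining ones by $J_i=[z_i,z_i+3\delta]$, where $z_1<\cdots<z_g$, and let $K_i$ be their groups. By minimality,
\begin{equation}\label{eq:min}
z_{i+2}>z_i+3\delta.
\end{equation}

Call a suffix $T_a$ \emph{$p$-good} if it contains every unit with score at least $z_p$ and no unit with score below $z_p-\delta$. The whole sample is $1$-good. We show that every good suffix begins with a solved block whose removal leaves either a good suffix or nothing. By induction, $\U$ is then a union of solved blocks.

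Let $T_a$ be $p$-good. It contains $K_p,\dots,K_g$. Since $z_p-\delta\leq s_a\leq z_p$, we have $J_p\subseteq F_a$. Let $q\geq p$ be the first index at which one of the following holds:
\begin{enumerate}
\item[(i)] $q=g$, or $z_{q+1}>z_q+3\delta$;
\item[(ii)] $p<q\leq g-2$ and $z_{q+2}\leq z_q+5\delta$.
\end{enumerate}
By the choice of $q$,
\begin{equation}\label{eq:steps}
z_{i+1}\leq z_i+3\delta\quad(p\leq i<q),\qquad
z_{i+2}>z_i+5\delta\quad(p<i\leq q-2).
\end{equation}

If $q\geq p+3$, consider the run for $a$ that starts at $z_{p+1}$, and renumber its terms $y_{p+1},y_{p+2},\dots$. Say that $y_i$ \emph{tracks} if $z_i\leq y_i\leq z_i+\delta$, in which case $J_i\subseteq S(y_i)$. The first term tracks. Suppose $y_{p+1},\dots,y_i$ track and $i\leq q-3$. Then $z_{i+1}\leq y_i+3\delta$, and the groups $K_p,\dots,K_{i+1}$ supply the list
\[
F_a,\ S(y_{p+1}),\dots,S(y_i),\ J_{i+1}.
\]
So $y_{i+1}$ exists and is at least $z_{i+1}$. This leaves two cases.

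\emph{Case 1: $q\leq p+2$, or all of $y_{p+1},\dots,y_{q-2}$ track.} If (i) holds, let $B$ consist of the units of $T_a$ with score at most $z_q+3\delta$. The remaining units are covered by $J_{q+1},\dots,J_g$, so the remainder is empty or $(q+1)$-good.

Otherwise (ii) holds. Let $B$ consist of the units of $T_a$ whose scores are both at most $z_q+4\delta$ and below $z_{q+2}$. The remainder is $(q+2)$-good because $z_q+4\delta\geq z_{q+2}-\delta$.

In both situations $B=\{a,\dots,b\}$ contains $K_p,\dots,K_q$, using \eqref{eq:min} in the second. If $q=p$, then (i) holds and $F_a$ alone solves $B$. If $q>p$, take the list
\[
F_a,\ S(y_{p+1}),\dots,S(y_{q-2}),\ S(z_{q-1}),\ G_b.
\]
Here the terms from the run are omitted if $q\leq p+2$, and $S(z_{q-1})$ is omitted if $q=p+1$. The intervals before $G_b$ contain $J_p,\dots,J_{q-1}$ respectively, and by \eqref{eq:steps} they cover $[s_a,z_q]$. Since $s_b\leq z_q+4\delta$, the interval $G_b$ contains every unit of $B$ with score at least $z_q$. The list thus covers $B$ and is supplied by $K_p,\dots,K_q$.

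\emph{Case 2: for some $p<i\leq q-3$, the terms $y_{p+1},\dots,y_i$ track but $y=y_{i+1}$ exceeds $z_{i+1}+\delta$.} By \eqref{eq:steps},
\[
z_{i+3}-z_i=(z_{i+2}-z_i)+(z_{i+3}-z_{i+1})-(z_{i+2}-z_{i+1})>7\delta.
\]
We also have $y\leq y_i+3\delta\leq z_i+4\delta$ and $z_{i+3}\leq z_{i+1}+6\delta$. Combining these,
\begin{equation}\label{eq:break}
y+3\delta<z_{i+3}<y+5\delta.
\end{equation}
Let $B=\{a,\dots,b\}$ consist of the units of $T_a$ whose scores are both at most $y+4\delta$ and below $z_{i+3}$. By the second inequality in \eqref{eq:break}, the remainder is $(i+3)$-good.

By the definition of the run, the list
\[
F_a,\ S(y_{p+1}),\dots,S(y_i),\ [y,y+3\delta]
\]
is supplied from $T_a$. Every interval before the last ends at or before $z_i+4\delta<y+3\delta$. By the first inequality in \eqref{eq:break}, the list is therefore supplied from $B$. Each interval after the first begins no later than the preceding one ends, so the intervals before the last cover $[s_a,y]$. Since $s_b\leq y+4\delta$, the interval $G_b$ contains every unit of $B$ with score at least $y$. Replacing the last interval by $G_b$ gives a list from Step 2 that covers $B$ and is supplied from it.

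In both cases $B$ is a solved block. It is nonempty because it contains $K_p$, and this completes the induction.
\end{proof}

\end{document}
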